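\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Isos}{I_{\mathrm{sos}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\tN}{\widetilde{N}}

\title{Sum-of-Squares Certificates\\ for a Constant Fraction\\ of Vizing's Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaar, Krenn, Margulies and Wiegele proposed to prove Vizing's conjecture by sum-of-squares certificates modulo an ideal that describes all pairs of graphs with given orders and domination numbers. They found certificates for a few special families. We ask which lower bounds their model can certify for \emph{all} graphs, and whether its edge variables, which their certificates never use, are of any help.

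For every fixed $0<\alpha<2/3$, we show that the inequality $\gamma(G\Box H)\ge\alpha\,\gamma(G)\gamma(H)$ has a certificate of degree $O(n^{3/2})$ for all classes of graphs with at most $n$ vertices, and that some classes require this order. If the squares may not contain edge variables, the worst-case degree is $\Theta(n^2)$. Both lower bounds hold for every fixed $0<\alpha\le1$.
\end{abstract}

\section{Introduction}

A sum-of-squares certificate proves an inequality by a single algebraic identity, and certificates of a given degree can be sought by semidefinite programming. In most combinatorial applications the graph is part of the input, and every graph receives its own certificate. The model of Gaar, Krenn, Margulies and Wiegele~\cite{gkmw} is unusual in that the edges are variables too. One certificate has to serve all pairs of graphs with prescribed orders and domination numbers.

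Their target is Vizing's conjecture, which says that the domination number is supermultiplicative under the Cartesian product. The published certificates concern classes in which the conjecture is elementary. Graph theorists, on the other hand, have proved the conjectured bound up to a constant factor for all graphs. It is natural to ask whether the model can reproduce such a general theorem at a degree below that of plain interpolation, which is quadratic in the number $n$ of vertices of the factors. A second question comes from the certificates in~\cite{gkmw} themselves. None of their squares contains an edge variable, and the search for a readable certificate there involves deleting these variables from the semidefinite program. Is anything lost by doing so?

We answer both questions for every fixed positive fraction $\alpha<2/3$ of Vizing's bound. The worst-case degree is $\Theta(n^{3/2})$ with edge variables and $\Theta(n^2)$ without them. Thus, in the worst case, certificates that ignore the edges are no better than interpolation, while the edge variables save a factor of order $\sqrt n$. The constant $2/3$, due to Aliabadi and Krop~\cite{ak}, is the best we have found in the literature. We do not improve it, and our upper bound does not include the endpoint $\alpha=2/3$.

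Section~\ref{sec:back} collects definitions and earlier work. Section~\ref{sec:problem} formulates the problem and states the theorems. In Section~\ref{sec:method} we prove that the certificates exist, and in Section~\ref{sec:lower} we prove the matching lower bounds. Section~\ref{sec:conc} lists some remaining questions.

\section{Background and Definitions}\label{sec:back}

\subsection{Definitions from Graph Theory}

Graphs are finite and simple. We write $N(v)$ and $N[v]$ for the open and closed neighborhood of a vertex $v$. A set $S$ \emph{dominates} $v$ if it meets $N[v]$, and $\gamma(G)$ is the least size of a set dominating all vertices of $G$. A \emph{packing} is a set of vertices with pairwise disjoint closed neighborhoods. In the Cartesian product $G\Box H$, the neighbors of $(g,h)$ are the pairs $(g',h)$ with $g'\in N(g)$ and the pairs $(g,h')$ with $h'\in N(h)$.

\begin{conjecture}[Vizing~\cite{vizing}]
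All graphs $G$ and $H$ satisfy $\gamma(G\Box H)\ge\gamma(G)\gamma(H)$.
\end{conjecture}

\subsection{Historical Notes}

In 2000, Clark and Suen~\cite{cs} proved $\gamma(G\Box H)\ge\frac12\gamma(G)\gamma(H)$. In 2017, Bre\v{s}ar~\cite{bresar} brought packings into their argument. In 2026, Steiner~\cite{steiner} raised the constant to about $0.5643$, and Aliabadi and Krop~\cite{ak} raised it to $2/3$. The counting in Section~\ref{sec:count} is that of~\cite{ak}, although we do not assume their theorem.

The algebraic approach began with Margulies and Hicks~\cite{mh}. The sum-of-squares model was introduced in~\cite{gkmw} and developed in~\cite{gkmw2}, with certificates for classes whose domination numbers are close to their orders. Gaar and Siebenhofer~\cite{gs} treated graphs of orders $n_\cG$ and $n_\cH$ that both have domination number one. They proved the degree lower bound $(n_\cG+n_\cH-1)/2$ and gave certificates for $n_\cG+n_\cH\le15$.

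Our tools come from query complexity. Kaniewski, Lee and de Wolf~\cite{klw} showed that sum-of-squares degree on the hypercube equals quantum query complexity in expectation. Lemma~\ref{lem:search} is a polynomial form of repeated Grover search~\cite{grover,bbht}, which also underlies the $n^{3/2}$ bounds for graph problems in~\cite{dhhm}. The additional requirement here is that the error bound must itself have a low-degree certificate. Chebyshev polynomials were used to build hypercube certificates in~\cite{kpw}. Our lower bound uses Markov's inequality as in~\cite{ns}, and products of signed measures in the spirit of Sherstov's direct product theorems~\cite{sherstov}. No knowledge of quantum computation is needed below.

\subsection{Definitions around Polynomial Ideals}

Let $\cG$ be the class of graphs on a fixed set $V(\cG)$ of $n_\cG$ vertices in which a fixed set $D_\cG$ of size $k_\cG$ is a minimum dominating set. Define $\cH$ in the same way. The model has \emph{edge variables} $e_{gg'}$ and $e_{hh'}$ for unordered pairs of vertices, and \emph{vertex variables} $x_{gh}$ for $(g,h)\in V(\cG)\times V(\cH)$. We work over $\R$ and need only the following fact about the ideal $\Isos$ of the model.

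\begin{theorem}[{\cite[Section~3]{gkmw}}]
The ideal $\Isos$ is radical. Its variety $\cV$ consists of the $0/1$ incidence vectors of the triples $(G,H,X)$ with $G\in\cG$, $H\in\cH$ and $X$ a dominating set of $G\Box H$.
\end{theorem}

Hence two polynomials are congruent modulo $\Isos$ exactly when they agree on $\cV$, and we identify such polynomials. A \emph{certificate of degree $\ell$} for $f$ is a representation $f=\sum_is_i^2$ on $\cV$ with $\deg s_i\le\ell$ for all $i$. Let $\Sigma_\ell$ be the convex cone of functions that have one. Clearly $\Sigma_\ell\cdot\Sigma_{\ell'}\subseteq\Sigma_{\ell+\ell'}$.

\begin{lemma}\label{lem:local}
Let $\pi\in\Sigma_\ell$. Suppose that $p$ involves at most $j$ variables and is nonnegative at all points of $\cV$ with $\pi\ne0$. Then $\pi p\in\Sigma_{\ell+j}$.
\end{lemma}

\begin{proof}
The function $\sqrt{\max(p,0)}$ on $\{0,1\}^j$ is given by a polynomial $s$ of degree at most $j$, and $\pi p=\pi s^2$ on $\cV$.
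\end{proof}

\begin{lemma}\label{lem:lukacs}
Let $a<b$, and let $\pi$ and $w$ be polynomials with $\pi(w-a),\,\pi(b-w)\in\Sigma_\ell$. If a univariate polynomial $q$ of degree at most $d$ is nonnegative on $[a,b]$, then $\pi\,q(w)\in\Sigma_{\ell+d\deg w}$.
\end{lemma}

\begin{proof}
By the Markov--Luk\'acs theorem~\cite[Theorem~1.21.1]{szego}, $q(u)$ has the form $(u-a)A^2+(b-u)B^2$ or $A^2+(u-a)(b-u)B^2$, with summands of degree at most $d$. In the second case, multiply by $1=((u-a)+(b-u))/(b-a)$. Either way $q=(u-a)\sigma_1+(b-u)\sigma_2$, where $\sigma_1$ and $\sigma_2$ are sums of squares of polynomials of degree at most $d$. Now substitute $w$ and multiply by $\pi$.
\end{proof}

\section{A Fraction of Vizing's Bound as a Sum-of-Squares Problem}\label{sec:problem}

We keep the ideal of~\cite{gkmw} and change the constant term of the polynomial.

\begin{definition}
For $0<\alpha\le1$, let
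\[
f_\alpha=\sum_{g\in V(\cG)}\sum_{h\in V(\cH)}x_{gh}-\alpha\,k_\cG k_\cH .
\]
A certificate is \emph{edge-free} if its polynomials $s_i$ contain only vertex variables.
\end{definition}

A certificate for $f_\alpha$ proves $\gamma(G\Box H)\ge\alpha\gamma(G)\gamma(H)$ for all $G\in\cG$ and $H\in\cH$. Our results are the following.

\begin{theorem}\label{thm:upper}
For every $0<\alpha<2/3$ there is a constant $C_\alpha$ such that, for all classes $\cG$ and $\cH$ with $n_\cG,n_\cH\le n$, the polynomial $f_\alpha$ has a certificate of degree at most $C_\alpha n^{3/2}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. For $0<\alpha\le1$ and $n\ge C\alpha^{-15}$, there are classes $\cG$ and $\cH$ with $n_\cG,n_\cH\le n$ and $k_\cG=\lceil20/\alpha\rceil$ for which
\begin{enumerate}
\item[(a)] every certificate for $f_\alpha$ has degree at least $c\,\alpha^{10}n^{3/2}$, and
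\item[(b)] every edge-free certificate for $f_\alpha$ has degree at least $c\,\alpha^3n^2$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $0<\alpha<2/3$. The least degree of a certificate for $f_\alpha$, maximized over all classes with $n_\cG,n_\cH\le n$, is $\Theta(n^{3/2})$. For edge-free certificates it is $\Theta(n^2)$.
\end{corollary}

\begin{proof}
Only the edge-free upper bound remains. By Theorem~\ref{thm:upper}, $f_\alpha\ge0$ on $\cV$. Since $f_\alpha$ takes at most $n^2+1$ values there, interpolation gives a univariate polynomial $q$ of degree at most $n^2$ with $f_\alpha=q(f_\alpha)^2$ on $\cV$.
\end{proof}

\section{Methodology}\label{sec:method}

\subsection{Overview of the Methodology}

This section proves Theorem~\ref{thm:upper}. The argument of~\cite{ak} starts from a maximum packing and a smallest set dominating the vertices that the packing does not dominate. We do not know how to obtain these optimal objects in low degree. We replace them by a bounded number of random improvements, for which an analysis in expectation suffices. The steps are as follows.

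\begin{itemize}
\item Step 1: Pass to a pseudo-expectation
\item Step 2: Search with polynomials
\item Step 3: Control the errors
\item Step 4: Build cells and packings
\item Step 5: Count the dominating set
\end{itemize}

Fix $0<\alpha<2/3$, and fix $0<\delta\le1/2$ such that $1/\delta$ is an integer and
\begin{equation}\label{eq:delta}
\frac{3\alpha+\delta}{1-\delta}\le2-3\delta .
\end{equation}
Since $n$ is only an upper bound on the orders, we may assume that it is large in terms of $\delta$. Put $K=k_\cG k_\cH$.

\subsection{Pass to a Pseudo-Expectation}

Let $\ell=\lfloor C_\alpha n^{3/2}\rfloor$ with $C_\alpha$ sufficiently large, and suppose that $f_\alpha\notin\Sigma_\ell$. The cone $\Sigma_\ell$ is closed. Indeed, if $v$ is an orthonormal basis of the functions of degree at most $\ell$ on $\cV$, then $\Sigma_\ell$ consists of the functions $v^TMv$ with $M$ positive semidefinite, and the trace of $M$ is the sum of the values of $v^TMv$. Hence some linear functional $L$ on $\R^{\cV}$ is nonnegative on $\Sigma_\ell$ and negative at $f_\alpha$. After adding a small positive multiple of a point evaluation and scaling, we have
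\begin{equation}\label{eq:L}
L\ge0\text{ on }\Sigma_\ell,\qquad L(1)=1,\qquad L\Bigl(\sum_{g,h}x_{gh}\Bigr)<\alpha K .
\end{equation}
Such a functional is called a pseudo-expectation. We will show that it cannot exist.

\begin{definition}
An \emph{experiment of degree $D$} is a finite family $(\pi_\tau)$ in $\Sigma_D$ with $\sum_\tau\pi_\tau=1$. We call $\tau$ a \emph{transcript} and $\pi_\tau$ its \emph{weight}, and we discard transcripts with $\pi_\tau=0$. A statement about $(G,H,X)$ is \emph{known} in $\tau$ if it holds at all points of $\cV$ with $\pi_\tau\ne0$.
\end{definition}

A random choice is an experiment of degree zero. Experiments can be run in succession, each depending on the earlier outcomes. Then weights multiply and degrees add. All our experiments have degree $O(\delta^{-3}n^{3/2})$, and we choose $C_\alpha$ so that every sum of squares to which we apply $L$ lies in $\Sigma_\ell$.

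The numbers $L(\pi_\tau)$ form a probability distribution on transcripts. For a number or a polynomial $F_\tau$ depending on the transcript, put $\E F=\sum_\tau L(\pi_\tau F_\tau)$. The following rules are immediate.
\begin{itemize}
\item Appending an experiment does not change the expectation of a quantity that depends only on earlier outcomes.
\item Random choices are independent of the past. Two consecutive experiments can be interchanged if neither depends on the outcome of the other.
\item If $U_\tau$ is a set of pairs $(g,h)$, and $x_{gh}=1$ is known for at least $m_\tau$ of them, then
\begin{equation}\label{eq:found}
\E\,m\le\E\sum_{(g,h)\in U}x_{gh}.
\end{equation}
\end{itemize}
For the last rule, note that $\pi_\tau x_{gh}=\pi_\tau x_{gh}^2$ is a sum of squares, and that it equals $\pi_\tau$ if $x_{gh}=1$ is known.

\subsection{Search with Polynomials}

A \emph{search problem} consists of a number $r\in\{1,2\}$ and at most $n$ lists $(y_{as})_{s\in S}$, labeled by $a$, with a common index set $S$ of size at most $n$. Each entry $y_{as}$ is a variable or the constant $1$. An \emph{item} is a pair $\iota=(a,\sigma)$ with $\sigma\subseteq S$ and $|\sigma|=r$. It is \emph{true} at a point if $y_\iota=\prod_{s\in\sigma}y_{as}$ equals $1$ there. Two items \emph{conflict} if they belong to the same list, or if $r=2$ and their sets $\sigma$ intersect. In particular, every item conflicts with itself.

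We want to find a maximal conflict-free set of true items. In this subsection, $p\preceq q$ means $q-p\in\Sigma_{O(n^{3/2})}$, with an absolute constant.

\begin{lemma}\label{lem:search}
For every search problem there is an experiment of degree $O(n^{3/2})$ in which each transcript \emph{asserts} a set of pairwise non-conflicting items, all known to be true. Call an item \emph{denied} if it conflicts with no asserted item. Then every item $\iota$ satisfies
\[
y_\iota\sum_{\tau\text{ denies }\iota}\pi_\tau\preceq n\,4^{-\sqrt n}.
\]
\end{lemma}

\begin{proof}
\emph{Amplification.} For real $0<T\le n$, put $d=\lceil4\sqrt{n/T}\rceil$ and define a polynomial $\varphi_T$ of degree $d-1$ by
\[
\varphi_T(n\sin^2\vartheta)=\Bigl(\frac{\sin d\vartheta}{d\sin\vartheta}\Bigr)^2 .
\]
Then $\varphi_T(0)=1$, $0\le\varphi_T\le1$ on $[0,n]$, and $\varphi_T\le1/16$ on $[T,n]$. The polynomial $\psi_T(u)=(1-\varphi_T(u))/u$ is nonnegative on $[0,n]$. Suppose that $\theta_1,\theta_2,\ldots\in\Sigma_D$ have sum $w$ with $n-w\in\Sigma_D$. By Lemma~\ref{lem:lukacs}, the weights
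\begin{equation}\label{eq:amp}
\theta_i\,\psi_T(w)\quad\text{(outcome $i$)},\qquad\varphi_T(w)\quad\text{(failure)}
\end{equation}
form an experiment of degree $O(D\sqrt{n/T})$.

\emph{One step.} Call an item \emph{available} if it conflicts with no item asserted so far. The available items are the pairs $(a,\sigma)$ in which $a$ is an unused list and $\sigma$ lies in a certain set $S'\subseteq S$. For an unused list $a$, apply~\eqref{eq:amp} with $T=1$ to the entries $y_{as}$, $s\in S'$. If $r=2$ and an entry is found, apply it once more to the remaining entries.

Let $\theta_\iota$ be the total weight with which this finds the item $\iota$, and let $\Theta_a$ be the sum of the $\theta_\iota$ over the list $a$. Then $\theta_\iota$ is a multiple of $y_\iota$, and both $\theta_\iota$ and $1-\Theta_a$ lie in $\Sigma_{O(\sqrt n)}$. The function $\Theta_a$ involves at most $n$ variables, and it is at least $(15/16)^2>1/2$ wherever an available item $\iota$ of list $a$ is true. Hence $y_\iota(\Theta_a-\frac12)\in\Sigma_{O(n)}$ by Lemma~\ref{lem:local}.

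For an integer $1\le m\le n$, an \emph{$m$-step} applies~\eqref{eq:amp} with $T=m/2$ to the functions $\theta_\iota$ of all available items, and asserts the item found, if any. Here $w=\sum_a\Theta_a$, and the degree is $O(n/\sqrt m)$. Let $y$ be the product of the monomials of $m$ available items from different lists. Then $y(w-m/2)$ and $y(n-w)$ lie in $\Sigma_{O(n)}$, so Lemma~\ref{lem:lukacs} gives
\begin{equation}\label{eq:fail}
y\,\bigl(\tfrac1{16}-\varphi_{m/2}(w)\bigr)\in\Sigma_{O(n)} .
\end{equation}

\emph{The schedule.} Let $J=\lfloor\log_2n\rfloor$ and $F_j=2^{j+1}+\lceil\sqrt n\rceil$. We run levels $j=J,J-1,\dots,0$ in this order, where level $j$ consists of $2F_j$ steps with $m=2^j$. The total degree is $O(\sum_jF_j\,n\,2^{-j/2})=O(n^{3/2})$.

Let $\tau$ deny $\iota$. Let $M_j$ consist of $\iota$ and the items asserted at levels smaller than $j$. These items belong to different lists, so $|M_0|=1$ and $|M_{J+1}|\le n<2^{J+1}$. Take the largest $j=j(\tau)$ with $|M_j|\ge2^j$. Then $|M_{j+1}|<2^{j+1}$, so at least $F_j$ steps of level $j$ fail.

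All items of $M_j$ are available throughout level $j$, and their monomials are factors of $y_\iota\pi_\tau$. By~\eqref{eq:fail}, we may therefore replace the failure weights of level $j$ by $1/16$, one at a time. This gives
\[
y_\iota\pi_\tau\preceq16^{-F_j}\,\pi_\tau^{(j)},
\]
where $\pi_\tau^{(j)}$ is the product $\pi_\tau$ with the failure weights of level $j$ replaced by $1$.

Now fix $j$ and sum $\pi_\tau^{(j)}$ over all sequences of outcomes, from the last step backwards. The modified weights of one step sum to $1$ outside level $j$, and to $2-\varphi_{m/2}(w)\preceq2$ inside it. Hence $\sum_\tau\pi_\tau^{(j)}\preceq2^{2F_j}$. So the transcripts with $j(\tau)=j$ contribute at most $4^{-F_j}\le4^{-\sqrt n}$, and there are at most $n$ levels.
\end{proof}

\subsection{Control the Errors}

Assertions are always correct, but denials need not be. The next lemma allows us to use any deduction that rests on few denials.

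\begin{definition}
A transcript is \emph{flawed} if there is a set of at most $2n$ denied items such that the statement ``at least one of these items is true'' is known.
\end{definition}

\begin{lemma}\label{lem:flaw}
In an experiment composed of random choices and $O(\delta^{-3})$ searches, the probability of a flawed transcript is $O(\delta^{-3}n^44^{-\sqrt n})$.
\end{lemma}

\begin{proof}
Let $F_\tau$ be the sum of $y_\iota$ over the items denied in all searches of $\tau$. Then $\pi_\tau F_\tau\in\Sigma_\ell$. If $\tau$ is flawed, then even $\pi_\tau(F_\tau-1)\in\Sigma_\ell$: apply Lemma~\ref{lem:local} to the at most $2n$ items that witness the flaw, and add the others. So the probability of a flaw is at most $\E F$. To bound the contribution of one search to $\E F$, sum out the later outcomes, multiply the inequality of Lemma~\ref{lem:search} by the weight of the earlier ones, and apply $L$. A search has at most $n^3$ items, so it contributes at most $n^44^{-\sqrt n}$.
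\end{proof}

All counts below are polynomially bounded in $n$. Flawed transcripts will therefore contribute only terms $o(1)$, uniformly over the classes.

\subsection{Build Cells and Packings}

We use Lemma~\ref{lem:search} through three operations, each available in both factors.

\paragraph{Projection.} To project $A\times B$ to $V(\cG)$, search the lists $(x_{gh})_{h\in B}$, $g\in A$, with $r=1$. The result is the set of those $g$ whose list has an asserted item. For every other $g\in A$, all $x_{gh}$ with $h\in B$ are denied.

\paragraph{Neighborhood.} Given a vertex set $S$, search the lists $(e_{vs})_{s\in S}$, $v\notin S$, with $r=1$. \emph{Assign} $v$ to $s$ if $e_{vs}$ is asserted, and assign each $s\in S$ to itself. Let $\tN[S]$ be the set of assigned vertices. If $v\notin\tN[S]$, then all $e_{vs}$ with $s\in S$ are denied.

\paragraph{Pairing.} This is a version of the matching argument of~\cite{bresar} and~\cite[Lemma~2.2]{steiner}. Given a vertex set $U$, search the lists $(e_{vs})_{s\in U}$ of all vertices $v$ with $r=2$, where $e_{vv}=1$. Let $Z$ be the set of those $v$ whose list has an asserted item, and compute $\tN[Z]$. Let $P$ consist of the vertices of $U\setminus\tN[Z]$ that lie in no asserted pair. The asserted pairs are disjoint, so
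\begin{equation}\label{eq:pair}
2|Z|+|P|\le|U|,\qquad\text{and $Z\cup P$ is known to dominate $U$.}
\end{equation}
Moreover, $P$ is a \emph{reported packing} in the following sense: for distinct $p,p'\in P$ and every vertex $v$, there is a denied item that is true wherever $v\in N[p]\cap N[p']$. This item is $(v,\{p,p'\})$ if $v\notin Z$, and $e_{pv}$ if $v\in Z$. Subsets of reported packings are reported packings.

\medskip
To \emph{probe} a set $B\subseteq V(\cH)$, let $Y_B$ be the projection of $V(\cG)\times B$ to $V(\cG)$, and let $U_B=V(\cG)\setminus\tN[Y_B]$. Apply pairing to $U_B$, with result $Z$ and $P'$. Put $u_B=\min(|U_B|,2k_\cG)$, and let $P_B$ be a subset of $P'$ of size $\min(|P'|,k_\cG)$.

\begin{lemma}\label{lem:probe}
In every transcript of a probe,
\[
|Y_B|+u_B\ge k_\cG\qquad\text{and}\qquad2|Y_B|+u_B\ge2k_\cG-|P_B| .
\]
If $g\in U_B$ and $h\in B$, then for each $g'\in V(\cG)$ there is a denied item that is true wherever $g'\in N[g]$ and $(g',h)\in X$.
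\end{lemma}

\begin{proof}
Both $Y_B\cup U_B$ and $Y_B\cup Z\cup P'$ are known to dominate $G$, so they have at least $k_\cG$ elements. With~\eqref{eq:pair}, this gives both inequalities when $|U_B|\le2k_\cG$ and $|P'|\le k_\cG$. Otherwise $u_B=2k_\cG$ or $u_B\ge|P_B|=k_\cG$, and they are trivial. For the last claim, take $x_{g'h}$ if $g'\notin Y_B$. If $g'\in Y_B$, then $g'\ne g$, and we take $e_{gg'}$.
\end{proof}

A \emph{phase} receives a reported packing $P\subseteq V(\cH)$ and returns a reported packing $P^+\subseteq V(\cG)$ with $|P^+|\le k_\cG$. It proceeds as follows.

\begin{enumerate}
\item Compute $\tN[P]$. For $p\in P$, let $B_p$ be the set of vertices other than $p$ that are assigned to $p$. Put $W=V(\cH)\setminus\tN[P]$.
\item Compute $\tN[D_\cH]$, and partition $W$ into nonempty \emph{cells} according to the assigned vertex of $D_\cH$. An unassigned vertex forms a cell by itself.
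\item Choose $i\in\{0,\dots,\delta^{-2}-1\}$ uniformly, and perform the following \emph{round} $i$ times. Put each vertex of $V(\cG)$ into a fresh set $A$ independently with probability $q=\delta/k_\cG$. Let $Y$ be the projection of $A\times(V(\cH)\setminus P)$ to $V(\cH)$, and compute $\tN[Y]$. \emph{Dissolve} all cells contained in $\tN[Y]$, and regroup their vertices into at most $|Y|$ cells according to the assigned vertex of $Y$.
\item Let $\cB$ consist of the cells and the singletons $\{p\}$, $p\in P$. Choose $B\in\cB$ uniformly, probe it, and return $P^+=P_B$.
\end{enumerate}

The cells always partition $W$, and each cell is known to be dominated by one vertex. These vertices and $P$ together dominate $H$. Hence, in every transcript,
\begin{equation}\label{eq:many}
k_\cH\le|\cB|\le n .
\end{equation}

\subsection{Count the Dominating Set}\label{sec:count}

For $B\subseteq V(\cH)$, write $x(B)=\sum_{g\in V(\cG)}\sum_{h\in B}x_{gh}$. We cannot afford to probe all members of $\cB$ in one experiment, so we read an expression such as $\E\sum_Bu_B$ summand by summand. That is, we number the sets in each transcript, append a probe of the $j$-th set alone, take the expectation, and sum over $j\le n$. A set that does not exist contributes zero. Transcripts and expectations include all earlier phases.

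\begin{lemma}\label{lem:links}
After the third instruction of a phase,
\begin{align}
\E\sum_{p\in P}u_{\{p\}}&\le\E\sum_{p\in P}x(B_p)+o(1),\label{eq:link1}\\
(1-\delta)\,\E\sum_{\text{cells }B}u_B&\le\E\,x(V(\cH)\setminus P)+\delta K+o(1).\label{eq:link2}
\end{align}
\end{lemma}

\begin{proof}
For~\eqref{eq:link1}, probe $\{p\}$ and also project $V(\cG)\times B_p$ to $V(\cG)$. Suppose that some $g\in U_{\{p\}}$ is missing from this projection. We claim that the transcript is flawed. At every point of $\cV$ with nonzero weight, some element of $X$ dominates $(g,p)$. For each candidate we name one denied item that would then be true. Lemma~\ref{lem:probe} does this for the candidates $(g',p)$. For a candidate $(g,h)$ with $h\ne p$ there are three cases.
\begin{itemize}
\item If $h\in B_p$, take $x_{gh}$.
\item If $h\in W$, take $e_{hp}$.
\item Otherwise $h\in N[p']$ is known for some $p'\in P\setminus\{p\}$, and the definition of a reported packing provides the item.
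\end{itemize}
These are at most $2n$ items, which proves the claim. Lemma~\ref{lem:flaw} and~\eqref{eq:found} now give~\eqref{eq:link1}.

For~\eqref{eq:link2}, consider a cell $B$ at the start of a round. Probe $B$ and then perform the round. The two experiments can be interchanged, so the probe does not change the probability that $B$ is dissolved. Suppose that $g\in A\cap U_B$ but that some $h\in B$ lies outside $\tN[Y]$. Again the transcript is flawed, because $(g,h)$ must be dominated. Lemma~\ref{lem:probe} handles the candidates $(g',h)$. For a candidate $(g,h')$ with $h'\ne h$, the item $e_{hh'}$ is denied if $h'\in P\cup Y$, and $x_{gh'}$ is denied otherwise.

Thus, apart from flaws, $B$ is dissolved whenever $A$ meets $U_B$. Given the probe, this event has probability at least
\[
1-\eu^{-qu_B}\ge(1-\delta)\,q\,u_B,
\]
since $qu_B\le2\delta$. On the other hand, $\E|Y|\le q\,\E\,x(V(\cH)\setminus P)$ by~\eqref{eq:found}. Let $m_i$ be the expected number of cells after $i$ rounds, and let $a_i=\E\sum_Bu_B$, with the sum over those cells. We obtain
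\[
(1-\delta)a_i\le\E\,x(V(\cH)\setminus P)+\frac{m_i-m_{i+1}}q+o(1).
\]
Since $D_\cH$ dominates $H$ at every point of $\cV$, an unassigned vertex in the second instruction is a flaw. Hence $m_0/q\le K/\delta+o(1)$. Averaging over $0\le i<\delta^{-2}$ gives~\eqref{eq:link2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider one phase. Add the second inequality of Lemma~\ref{lem:probe} for all $B\in\cB$ and the first for all singletons $\{p\}$ with $p\in P$. Bounding $|Y_B|$ by means of~\eqref{eq:found}, we get
\[
\E\Bigl[3x(P)+2x(W)+2\sum_{p\in P}u_{\{p\}}+\sum_{\text{cells }B}u_B\Bigr]
\ge k_\cG\,\E|P|+\E\sum_{B\in\cB}\bigl(2k_\cG-|P_B|\bigr).
\]
The summands on the right are nonnegative, and $P^+$ comes from a uniformly chosen member of $\cB$. By~\eqref{eq:many}, the right side is therefore at least
\[
k_\cG\,\E|P|+k_\cH\bigl(2k_\cG-\E|P^+|\bigr).
\]
The sets $P$, $W$ and $B_p$ for $p\in P$ partition $V(\cH)$, and $\E\,x(V(\cH))<\alpha K$ by~\eqref{eq:L}. Put $z=\E\,x(P)\ge0$. By Lemma~\ref{lem:links} and~\eqref{eq:delta}, the left side is at most
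\[
z+2\alpha K+\frac{\alpha K-z+\delta K}{1-\delta}+o(1)
\le\frac{3\alpha+\delta}{1-\delta}K+o(1)\le(2-2\delta)K
\]
for large $n$. Dividing by $K$ gives
\[
\frac{\E|P^+|}{k_\cG}\ge\frac{\E|P|}{k_\cH}+2\delta .
\]

Start with $P=\emptyset$ and run $1/\delta$ phases, exchanging the roles of $\cG$ and $\cH$ after each. This takes $O(\delta^{-3})$ searches. The expected size of the last packing is then at least twice the domination number of its factor. But a phase never returns more vertices than that domination number. Hence no functional satisfies~\eqref{eq:L}, and $f_\alpha\in\Sigma_\ell$.
\end{proof}

\section{Lower Bounds for Certificates}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Throughout, $n\ge C\alpha^{-15}$ with $C$ sufficiently large, and
\[
\kappa=\lceil20/\alpha\rceil,\qquad t=\Bigl\lfloor\frac n{6\kappa}\Bigr\rfloor,\qquad k=\kappa t,\qquad R=\Bigl\lfloor\frac t{20\kappa}\Bigr\rfloor .
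\]

\subsection{Classes with $k_\cG=\kappa$ and $k_\cH=k$}

The graph $G$ consists of $\kappa$ disjoint cliques $T_i\cup\{g_i\}$ with $|T_i|=t$, and a vertex $g_0$ joined to all vertices of $T_1,\dots,T_\kappa$. The vertices $g_1,\dots,g_\kappa$ form a packing, and one vertex from each $T_i$ gives a dominating set $D_\cG$. So $G$ lies in the class $\cG$ with $n_\cG=\kappa(t+1)+1\le n$ and $k_\cG=\kappa$.

The second factor is built on an expander.

\begin{lemma}\label{lem:expander}
In a set $A$ of size $t$ there are elements $a_{j1},a_{j2},a_{j3}$ for $1\le j\le k$ such that $|\{a_{ji}:j\in Q,\ 1\le i\le3\}|\ge|Q|$ whenever $|Q|\le R$.
\end{lemma}

\begin{proof}
Choose the elements independently and uniformly. The probability of a violation is at most
\[
\sum_{m=1}^R\binom km\binom tm\Bigl(\frac mt\Bigr)^{3m}\le\sum_{m=1}^R\Bigl(\frac{\eu^2\kappa m}t\Bigr)^m\le\sum_{m\ge1}\Bigl(\frac{\eu^2}{20}\Bigr)^m<1 .\qedhere
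\]
\end{proof}

Let $V(\cH)$ consist of $A$ and $k$ disjoint groups $\{d_j,c_j,v_{j1},v_{j2},v_{j3}\}$, and let $D_\cH=\{d_1,\dots,d_k\}$. Thus $n_\cH=5k+t\le n$ and $k_\cH=k$. Join $d_j$ to the rest of its group and to all of $A$, and join $v_{ji}$ to $a_{ji}$. In addition, we allow \emph{optional edges} between the vertices $c_j$ and $A$.

We consider sets $X$ that consist of
\[
X_0=\bigl(\{g_0\}\times V(\cH)\bigr)\cup\bigl(\{g_1,\dots,g_\kappa\}\times A\bigr)
\]
and \emph{optional vertices} from the sets $T_i\times\{c_j\}$. Since $|X_0|=6k+t\le7k$ and $\alpha\kappa k\ge20k$, we have
\begin{equation}\label{eq:negative}
f_\alpha\le-13k\qquad\text{if }X=X_0 .
\end{equation}

\begin{lemma}\label{lem:inV}
Suppose that at most $R$ of the vertices $c_j$ have optional edges in $H$, and that for every other $j$ the set $X$ meets all $\kappa$ sets $T_i\times\{c_j\}$. Then $(G,H,X)$ is a point of $\cV$.
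\end{lemma}

\begin{proof}
The set $D_\cH$ dominates $H$. Let $S$ be any dominating set of $H$, and let $Q$ be the set of those $j$ whose group is disjoint from $S$. For $j\in Q$, the vertex $c_j$ needs an optional edge, so $|Q|\le R$. Also $a_{j1},a_{j2},a_{j3}\in S$ for $j\in Q$, because the $v_{ji}$ must be dominated. Lemma~\ref{lem:expander} gives $|S|\ge(k-|Q|)+|Q|=k$. Hence $H\in\cH$.

The set $X_0$ dominates all vertices of $G\Box H$, except possibly the $(g_i,c_j)$ with $i\ge1$. Such a vertex is dominated if $c_j$ has an optional edge or if $X$ meets $T_i\times\{c_j\}$.
\end{proof}

From now on we substitute the above values for all variables other than those of optional edges and optional vertices. This does not increase degrees.

\subsection{Certificates without Edge Variables}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $(s_i)$ be an edge-free certificate of degree $\ell$ with $2\ell<(R+1)t$. Write $p=\sum_is_i^2-f_\alpha$ as a multilinear polynomial in the quantities $1-x_{gh}$, where $(g,h)$ is optional. Its degree is less than $(R+1)t$.

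If $X$ omits fewer than $(R+1)t$ optional vertices, then it misses at most $R$ of the sets $T_i\times\{c_j\}$ entirely. Giving the corresponding vertices $c_j$ an optional edge, we obtain a point of $\cV$ by Lemma~\ref{lem:inV}. So $p$ vanishes at every such $X$. By induction on the degree of a monomial, all coefficients of $p$ vanish. But $p>0$ at $X_0$ by~\eqref{eq:negative}. Therefore every edge-free certificate satisfies $2\ell\ge(R+1)t\ge t^2/(20\kappa)=\Omega(\alpha^3n^2)$.
\end{proof}

\subsection{Certificates with Edge Variables}

A general certificate can be arbitrarily large outside $\cV$. We will first replace it by a function of controlled size, and then extrapolate to graphs in which every $c_j$ has an optional edge. The extrapolation rests on a standard estimate.

\begin{lemma}\label{lem:markov}
Let $0<\varepsilon\le1$ and $1\le d\le\frac12\sqrt{\varepsilon t}$. There are real numbers $\beta_1,\dots,\beta_t$ with $\sum_w|\beta_w|\le\varepsilon$ such that $q(0)=q(1)+\sum_{w=1}^t\beta_wq(w)$ for all univariate polynomials $q$ of degree at most $d$.
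\end{lemma}

\begin{proof}
Suppose that $|q|\le1$ on $\{1,\dots,t\}$, and let $M$ be the maximum of $|q|$ on $[0,t]$. Markov's inequality gives $|q'|\le2d^2M/t\le\varepsilon M/2$ on $[0,t]$. Hence $M\le1+\varepsilon M/2$, so $M\le2$ and $|q(0)-q(1)|\le\varepsilon$. By the Hahn--Banach theorem, the functional $q\mapsto q(0)-q(1)$ extends to all functions on $\{1,\dots,t\}$ with norm at most $\varepsilon$ with respect to the maximum norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put $\lambda=k/R$, $\varepsilon=c_0\lambda^{-7}$ and $d=\lfloor\frac12\sqrt{\varepsilon t}\rfloor$, where $c_0>0$ is a small absolute constant. If $C$ is large in terms of $c_0$, then $d\ge1$ and $2^R>4n^2$, and
\[
\lambda=\Theta(\kappa^2),\qquad R=\Theta(n/\kappa^2),\qquad d=\Theta\bigl(\sqrt{n/\kappa^{15}}\bigr).
\]
Thus $Rd=\Omega(\alpha^{10}n^{3/2})$, and it suffices to rule out a certificate of degree $\ell\le Rd/8$. Let $s=(s_i)$ be one, regarded as a vector-valued function with the Euclidean norm.

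\emph{States.} The free variables belonging to an index $j$ form $\kappa+1$ blocks of size $t$: one \emph{edge block} for the optional edges at $c_j$, and one \emph{vertex block} for each set $T_i\times\{c_j\}$. Let $\Omega_0$ be the set of $0/1$ assignments in which the edge block is zero and all vertex blocks are nonzero. Let $\Omega_1$ be the set of those in which the edge block is nonzero and all vertex blocks are zero. Put $\Omega=\Omega_0\cup\Omega_1$.

Call a point of $\Omega^k$ \emph{valid} if at most $R$ of its coordinates lie in $\Omega_1$. By Lemma~\ref{lem:inV}, we have $\|s\|^2=f_\alpha\le n^2$ at valid points.

\emph{Signed measures.} For $1\le w\le t$, let $\mu_w$ be the uniform distribution on the elements of $\Omega_1$ with $w$ ones. Let $\nu_w$ be the uniform distribution on the elements of $\Omega_0$ with $w$ ones in each vertex block. Let $p$ be a polynomial of degree at most $d$ in the variables of one index. Checking monomials shows that the averages $\mu_w(p)$ and $\nu_w(p)$ are polynomials in $w$ of degree at most $d$, with value $p(0)$ at $w=0$. With the numbers from Lemma~\ref{lem:markov}, define
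\[
\mu=\mu_1+\sum_w\beta_w\mu_w,\qquad\nu=\nu_1+\sum_w\beta_w\nu_w .
\]
Then $\mu(p)=\nu(p)=p(0)$. Setting $\chi=\mu-\nu$ and $\eta=\mu_1-\mu$, we get
\begin{equation}\label{eq:split}
\mu_1=\nu+\chi+\eta,\qquad\|\nu\|_1\le1+\varepsilon,\quad\|\chi\|_1\le4,\quad\|\eta\|_1\le\varepsilon .
\end{equation}
Here $\nu$ is supported on $\Omega_0$, and $\chi$ annihilates polynomials of degree at most $d$.

\emph{A bounded replacement for $s$.} For a function $p$ on $\Omega$, let $\Pi p$ agree with $p$ on $\Omega_0$ and take the constant value $\nu(p)$ on $\Omega_1$. Then $\Pi p$ depends only on the values of $p$ on $\Omega_0$, and $(1-\Pi)p$ vanishes on $\Omega_0$. On polynomials of degree at most $d$, the operator $\Pi$ simply sets the edge variables to zero, so it does not raise their degree. Let $\Pi_j$ act on the $j$-th coordinate, and define
\[
\tilde s=\sum_{\substack{Q\subseteq\{1,\dots,k\}\\|Q|\le R}}\ \prod_{j\in Q}(1-\Pi_j)\prod_{j\notin Q}\Pi_j\;s .
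\]
The sum over all $Q$ would be $s$, and the omitted terms vanish at valid points. Hence $\tilde s=s$ at valid points.

At any point of $\Omega^k$, each term of $\tilde s$ is a linear combination of values of $s$ at valid points, with coefficients of total absolute value at most $3^R(1+\varepsilon)^k$. There are at most $(\eu\lambda)^R$ terms, and $(1+\varepsilon)^k\le\eu^R$. So $\|\tilde s\|\le n(3\eu^2\lambda)^R$ everywhere. The function $F=\|\tilde s\|^2-f_\alpha$ therefore vanishes at valid points and satisfies
\begin{equation}\label{eq:size}
|F|\le2n^2(3\eu^2\lambda)^{2R}\qquad\text{on }\Omega^k .
\end{equation}

A monomial of degree at most $\ell$ has degree greater than $d/2$ in at most $2\ell/d\le R/4$ coordinates, and the operators $\Pi_j$ create no new such coordinates. It follows that $F$ is a sum of products $\prod_jp_j$, where $p_j$ is a function of the $j$-th coordinate and all but at most $R/2$ of the $p_j$ are polynomials of degree at most $d$.

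\emph{Extrapolation.} Expand $\mu_1^{\otimes k}$ by~\eqref{eq:split}, and consider a term with $a$ factors $\chi$ and $b$ factors $\eta$. If $a+b\le R$, the term is supported on valid points and annihilates $F$. If $a>R/2$, it annihilates $F$ as well, because in each product $\prod_jp_j$ some factor $\chi$ meets a polynomial of degree at most $d$. The remaining terms have $a\le R/2<b$. Their norms sum to at most
\[
(1+\varepsilon)^k\sum_{a\le R}\binom ka4^a\sum_{b>R/2}\binom kb\varepsilon^b\le(4\eu^2\lambda)^R\cdot2\,(2\eu\varepsilon\lambda)^{R/2},
\]
where we used $\binom kb\le(2\eu\lambda)^b$ for $b>R/2$, and $2\eu\varepsilon\lambda\le1/2$. Together with~\eqref{eq:size} and $\varepsilon=c_0\lambda^{-7}$, this gives
\[
|\mu_1^{\otimes k}(F)|\le4n^2\bigl(36\,\eu^6\sqrt{2\eu c_0}\,\bigr)^R\le4n^2\,2^{-R}<1
\]
for a suitable $c_0$. However, $\mu_1^{\otimes k}$ is a probability distribution on points with $X=X_0$. At these points $F\ge-f_\alpha\ge13k$ by~\eqref{eq:negative}, a contradiction.
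\end{proof}

\begin{remark}
The difficulty lies entirely in treating all graphs of $\cH$ at once. Fix the graph $G$ above and any single $H\in\cH$, and restrict $\cV$ accordingly. Then even $f_1$ has a certificate of degree at most $2n$. Indeed, let $z_{ih}\in\{0,1\}$ indicate that $X\cap(\{g_i\}\times V(H))$ does not dominate $(g_i,h)$. Then
\[
f_1=\sum_hx_{g_0h}+\sum_{i=1}^\kappa\Bigl(\sum_h(x_{g_ih}+z_{ih})-k\Bigr)+\sum_{i=1}^\kappa\sum_h\Bigl(\sum_{g\in T_i}x_{gh}-z_{ih}\Bigr).
\]
Every summand is nonnegative and involves at most $2n$ variables, so the argument of Lemma~\ref{lem:local} applies.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conc}

The model of~\cite{gkmw} certifies every fixed fraction $\alpha<2/3$ of Vizing's bound, for all graphs with at most $n$ vertices, in degree $O(n^{3/2})$. No positive fraction can be certified for all classes in degree $o(n^{3/2})$, or in degree $o(n^2)$ without edge variables. A search for general certificates of subquadratic degree must therefore keep monomials that contain edge variables.

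Our certificates are obtained by duality and have real coefficients, so we have no closed formula for them. As in~\cite{gkmw}, we count only the degree of the squared polynomials. We have not bounded the degree needed to express $f_\alpha-\sum_is_i^2$ through the generators of $\Isos$. It also remains open whether degree $O(n^{3/2})$ suffices at $\alpha=2/3$, since our constant $C_\alpha$ tends to infinity there. Finally, we have not optimized the power of $\alpha$ in Theorem~\ref{thm:lower}(a). Its true value would describe how the certifiable fraction decays as the degree drops from $n^{3/2}$ towards $n$.

\begin{thebibliography}{99}\small

\bibitem{ak} M.~Aliabadi and E.~Krop, \emph{A $2/3$ bound for Vizing's conjecture}, arXiv:2607.01109 (2026).

\bibitem{bbht} M.~Boyer, G.~Brassard, P.~H{\o}yer and A.~Tapp, \emph{Tight bounds on quantum searching}, Fortschr. Phys. \textbf{46} (1998), 493--505.

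\bibitem{bresar} B.~Bre\v{s}ar, \emph{Improving the Clark--Suen bound on the domination number of the Cartesian product of graphs}, Discrete Math. \textbf{340} (2017), 2398--2401.

\bibitem{cs} W.~E.~Clark and S.~Suen, \emph{An inequality related to Vizing's conjecture}, Electron. J. Combin. \textbf{7} (2000), Note~4.

\bibitem{dhhm} C.~D\"urr, M.~Heiligman, P.~H{\o}yer and M.~Mhalla, \emph{Quantum query complexity of some graph problems}, SIAM J. Comput. \textbf{35} (2006), 1310--1328.

\bibitem{gkmw} E.~Gaar, D.~Krenn, S.~Margulies and A.~Wiegele, \emph{An optimization-based sum-of-squares approach to Vizing's conjecture}, Proc. ISSAC 2019, 155--162; arXiv:1901.10288.

\bibitem{gkmw2} E.~Gaar, D.~Krenn, S.~Margulies and A.~Wiegele, \emph{Towards a computational proof of Vizing's conjecture using semidefinite programming and sums-of-squares}, J. Symbolic Comput. \textbf{107} (2021), 67--105.

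\bibitem{gs} E.~Gaar and M.~Siebenhofer, \emph{Sum-of-squares certificates for Vizing's conjecture via determining Gr\"obner bases}, J. Symbolic Comput. \textbf{120} (2024), 102236.

\bibitem{grover} L.~K.~Grover, \emph{A fast quantum mechanical algorithm for database search}, Proc. STOC 1996, 212--219.

\bibitem{klw} J.~Kaniewski, T.~Lee and R.~de~Wolf, \emph{Query complexity in expectation}, Proc. ICALP 2015; arXiv:1411.7280.

\bibitem{kpw} A.~Kurpisz, A.~Potechin and E.~S.~Wirth, \emph{SoS certification for symmetric quadratic functions and its connection to constrained Boolean hypercube optimization}, arXiv:2107.04100 (2021).

\bibitem{mh} S.~Margulies and I.~V.~Hicks, \emph{An algebraic exploration of dominating sets and Vizing's conjecture}, Electron. J. Combin. \textbf{19}(2) (2012), Paper~1.

\bibitem{ns} N.~Nisan and M.~Szegedy, \emph{On the degree of Boolean functions as real polynomials}, Comput. Complexity \textbf{4} (1994), 301--313.

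\bibitem{sherstov} A.~A.~Sherstov, \emph{Strong direct product theorems for quantum communication and query complexity}, SIAM J. Comput. \textbf{41} (2012), 1122--1165.

\bibitem{steiner} R.~Steiner, \emph{A constant-factor step towards Vizing's conjecture}, arXiv:2606.14414 (2026).

\bibitem{szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{vizing} V.~G.~Vizing, \emph{Some unsolved problems in graph theory}, Uspehi Mat. Nauk \textbf{23}(6) (1968), 117--134.

\end{thebibliography}

\end{document}
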